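\documentclass{article}
\usepackage{a4wide,natbib,amsmath,amssymb}
\def\P{\mathbb{P}}
\def\PE{\mathbb{E}}
\def\En{\mathcal{E}}
\def\eps{\varepsilon}
\def\inlaw{\stackrel{d}{\longrightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Null distribution of multivariate rank segmentation statistics:\\ the role of the copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate Kruskal--Wallis statistic of Lung-Yut-Fong, L\'evy-Leduc and Capp\'e is asymptotically distribution-free when the groups are given. We ask whether it remains so once maximised over $m\ge2$ change-points, which is how it is used for segmentation. The answer is negative in every dimension $K\ge2$, already at first order: under the null hypothesis the maximum grows like $2\kappa\lfloor m/2\rfloor\log n$, where $\kappa\ge1$ is an unbounded functional of the copula. We then determine the limiting distribution. For even $m$ this is done for every copula having a density in $\mathrm L^p$ for some $p>1$. For odd $m$ we find three regimes, which leave out only asymmetric copulas with a degenerate critical direction. In non-degenerate cases, the unpaired change-point adds $K+4$, $2\kappa$ or $2$ times $\log\log n$, according to the regime, and the third regime has a limit law of a different form. The centring constants are explicit for univariate data and for independent coordinates.
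\end{abstract}

\section{Introduction}

A segmentation algorithm returns change-points whether or not the data contain any, so its output can only be interpreted against its behaviour on homogeneous data. Rank methods are attractive here, because one expects this behaviour not to depend on the unknown distribution of the observations.

For multivariate data, \citet{llc} combine the marginal Kruskal--Wallis statistics through the inverse of the Spearman matrix. They obtain distribution-free limits for fixed groups and, with a different normalisation, for one unknown change-point. Their MultiRank procedure maximises the statistic over several change-points by dynamic programming, with no minimal segment length, and they leave open the null behaviour of this maximum. Ranking removes the marginals but not the copula. The question studied here is whether the Spearman matrix still removes the copula after the maximisation.

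Earlier work covers neighbouring situations. If each segment must contain a fixed fraction of the sample, the limit is a functional of the Brownian bridge \citep{bp}. With one unrestricted change-point it is of extreme value type \citep{de,horvath}. With several unrestricted change-points, first-order bounds go back to \citet{yao} for Gaussian data. The closest results concern the scan over a \emph{single} interval of a scalar sequence. Its growth rate is due to \citet{shao} and its Gaussian limit law to \citet{sv}. \citet{kw} treated non-Gaussian laws and discovered that the result depends on whether the sub-Gaussian constant exceeds the variance. \citet{fls} give tail approximations for a contrast between two adjacent Gaussian segments. \citet{actw} study the power of univariate rank scans, and \citet{km} show that Gaussian critical values for multiscale statistics can fail under non-Gaussian noise.

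Our first contribution is to show that MultiRank is not asymptotically distribution-free. A single rank is uniform, and thus has lighter tails than a Gaussian variable of the same variance. A standardised linear combination of ranks need not have this property, and short segments exploit the combinations that lack it.

Our second contribution is the limiting distribution. Spurious change-points come in pairs which isolate short segments, and the heights of these segments interact with the Brownian fluctuations of the long segments between them. When the number of change-points is odd, the use made of the last one depends on the shape of the copula, and three different mechanisms occur.

Section~\ref{sec:growth} deals with the growth rate and Section~\ref{sec:limit} with the limit laws. All proofs are given in the appendices.

\section{Growth of the maximised statistic}
\label{sec:growth}

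\subsection{First-order behaviour}

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d.\ in $\mathbb R^K$, with continuous marginal c.d.f.'s $F_1,\dots,F_K$. We assume throughout that $U_i=(F_1(X_{i,1}),\dots,F_K(X_{i,K}))'$ has a density in $\mathrm L^p$ for some $p>1$. This is automatic if $K=1$ and holds for all non-singular Gaussian copulas.

Let $R_i$ be the vector of marginal ranks of $\mathbf X_i$, and $\hat\Sigma_n=\frac4n\sum_i(R_i/n-\frac12)(R_i/n-\frac12)'$. For $0=n_0<\dots<n_{m+1}=n$, let $\bar R_j$ be the average of $R_i-(n+1)/2$ over $n_j<i\le n_{j+1}$. The MultiRank statistic with $m$ change-points is
\[
M_{n,m}=\max_{n_1<\dots<n_m}\ \frac4{n^2}\sum_{j=0}^m(n_{j+1}-n_j)\,\bar R_j'\hat\Sigma_n^{-1}\bar R_j\;.
\]
Both $K$ and $m$ are fixed. With $\Sigma=4\operatorname{Cov}(U_1)$, define
\[
\xi_i=\Sigma^{-1/2}(2U_i-1),\qquad \psi(\theta)=\log\PE e^{\theta'\xi_1},\qquad
\kappa=\sup_{\theta\ne0}\frac{2\psi(\theta)}{|\theta|^2}\;.
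\]
Let $\Theta$ be the set of $\theta\neq0$ at which the supremum is attained. The ratio tends to 1 at the origin and to 0 at infinity, so $\Theta$ is compact and non-empty when $\kappa>1$. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:first}
For every $m\ge1$, $M_{n,m}=2\kappa\lfloor m/2\rfloor\log n+O_P(\log\log n)$.
\end{theorem}

\subsection{Dependence on the copula}

The copula is \emph{radially symmetric} if $\xi_1$ and $-\xi_1$ have the same law. We say that it satisfies condition (S) if $\Theta$ is empty, so that $\kappa=1$, and the fourth cumulant $c_4(\omega)$ of $\omega'\xi_1$ is negative for every unit vector $\omega$. A point $\theta\in\Theta$ is \emph{non-degenerate} if $\kappa\operatorname{Id}-\nabla^2\psi(\theta)$, which is always positive semi-definite, is invertible. The next result is proved in Appendix~\ref{app:ex}.

\begin{prop}\label{prop:kappa}
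\begin{enumerate}
\item[(a)] $1\le\kappa\le K/\lambda_{\min}(3\Sigma)$.
\item[(b)] Condition (S) holds if $K=1$, if the coordinates are independent, and for all radially symmetric copulas in a weak neighbourhood of independence.
\item[(c)] If some third moment of $\xi_1$ is non-zero, then $\kappa>1$. There are bivariate copulas arbitrarily close to independence for which $3\Sigma=\operatorname{Id}$, $\kappa>1$, and $\Theta$ is a single non-degenerate point.
\item[(d)] For Gaussian copulas, $\liminf\kappa\ge\sqrt3$ as one of the correlations tends to 1.
\item[(e)] For each $K\ge2$, $\kappa$ is unbounded over copulas.
\end{enumerate}
\end{prop}

Two consequences follow for $m\ge2$. First, a threshold simulated from independent coordinates has a false alarm rate tending to one whenever $\kappa>1$. By (c), this can happen even when all Spearman correlations vanish.

Second, suppose that $m$ is chosen in $\{0,\dots,m_{\max}\}$, $m_{\max}\ge2$, with a penalty of $a\log n$ per change-point. With probability tending to one, no change is declared if $a>\kappa$, and spurious changes are declared if $a<\kappa$. By (e), no value of $a$, including the BIC value $K+1$, is safe for all copulas.

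\section{Limiting distributions under the null hypothesis}
\label{sec:limit}

\subsection{Centring constants}

Let $P_x$ be the exponential tilt of the law of $\xi_1$ whose mean is $x$, and set
\[
H(x,y)=\exp\Big\{-\sum_{i\ge1}\frac1i\int\min\big(dP_x^{\otimes i},dP_y^{\otimes i}\big)\Big\}\;.
\]
For lengths $\ell_1,\ell_2$, let $x_1,x_2$ be the means of two independent samples of $\xi$'s of these lengths, and let $v_j=\ell_j|x_j|^2$. Define
\begin{align*}
q_{n,1}(u)&=\sum_{\ell_1\le n}\PE\big[H(0,x_1)^2;\ v_1>u\big],\\
q_{n,2}(u)&=\sum_{\ell_1,\ell_2\le n}\PE\big[H(0,x_1)H(x_1,x_2)H(x_2,0);\ v_1+v_2>u,\ \min_j(v_j-2\kappa\log\ell_{3-j})\ge\sqrt u\,\big].
\end{align*}
These functions are continuous and non-increasing. For $d=1,2$, let $b_{n,d}$ be the largest solution of $nq_{n,d}(b)=1$.

\subsection{Even number of change-points}

Let $\Pi$ and $\Pi'$ be Poisson processes on $(0,1)\times\mathbb R$ with intensity $dt\,e^{-y}dy$, and $\mathbf B$ a $K$-dimensional Brownian bridge, all independent. For distinct $t_1,\dots,t_k$, arranged as $0=t_{(0)}<t_{(1)}<\dots<t_{(k+1)}=1$, put
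\[
Q(t_1,\dots,t_k)=\sum_{j=0}^k\frac{|\mathbf B(t_{(j+1)})-\mathbf B(t_{(j)})|^2}{t_{(j+1)}-t_{(j)}}\;.
\]
Theorem~\ref{th:even}, proved in Appendix~\ref{app:main}, requires no condition on $\Theta$.

\begin{theorem}\label{th:even}
For every $k\ge1$,
\begin{equation}\label{eq:even}
M_{n,2k}-kb_{n,1}\inlaw\sup\Big\{2\kappa\sum_{i=1}^ky_i+Q(t_1,\dots,t_k)\Big\}<\infty\;,
\end{equation}
where the supremum is over $k$ distinct points $(t_i,y_i)$ of $\Pi$.
\end{theorem}

For two change-points, conditioning on $\mathbf B$ shows that the limit is distributed as
\[
2\kappa\Big(G+\log\int_0^1\exp\frac{|\mathbf B(t)|^2}{2\kappa t(1-t)}\,dt\Big),
\]
where $G$ is an independent standard Gumbel variable. The second term is an exponential average of the kind introduced by \citet{ap}.

\subsection{Odd number of change-points}

We distinguish three regimes:
\begin{enumerate}
\item[(I)] $\kappa=1$;
\item[(II)] $\kappa>1$, and either the copula is radially symmetric, or $\Theta$ has at least two points and all of them are non-degenerate;
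\item[(III)] $\kappa>1$, and $\Theta$ is a single non-degenerate point.
\end{enumerate}
Put $\tau_n=2\log\log n+K\log\log\log n+2\log\{2/\Gamma(K/2)\}$. The two parts of the following theorem are proved in Appendices~\ref{app:main} and~\ref{app:three}.

\begin{theorem}\label{th:odd}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] In regimes (I) and (II), $M_{n,2k+1}-(k-1)b_{n,1}-b_{n,2}$ converges in distribution to the supremum in \eqref{eq:even}, now taken over $k-1$ distinct points of $\Pi$ and one point of $\Pi'$.
\item[(b)] In regime (III), give the points of $\Pi$ independent standard Gumbel marks, and let $G_0$ be one more such variable. Then
\[
M_{n,2k+1}-kb_{n,1}-\tau_n\inlaw\sup\Big\{2\kappa\sum_{i=1}^ky_i+Q(t_1,\dots,t_k)+2\max_{0\le i\le k}G_i\Big\},
\]
where the supremum is over $k$ distinct marked points $(t_i,y_i,G_i)$.
\end{enumerate}
Both limits are almost surely finite.
\end{theorem}

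The proofs show what the extra change-point does. In regime (I), it appends to a short segment a second one of polynomial length, and each of the two contributes an amount of order $\log n$. In regime (II), it joins two segments of logarithmic length whose means lie near different points of $\kappa\Theta$. In regime (III) there is no second point to use. The extra change-point then collects an iterated logarithm fluctuation next to an existing boundary.

\begin{coro}\label{cor:gain}
For $k\ge1$, the ratio $(M_{n,2k+1}-M_{n,2k})/\log\log n$ converges in probability to $K+4$ in regime (I), to $2\kappa$ in regime (II) if all points of $\Theta$ are non-degenerate, and to $2$ in regime (III).
\end{coro}

\subsection{Explicit constants}

Under condition (S), the function $H$ disappears from the centring constants. Both corollaries are proved in Appendix~\ref{app:ex}.

\begin{coro}\label{cor:explicit}
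Assume (S), and let $\alpha$ be the average of $6/|c_4(\omega)|$ over the unit sphere. Up to $o(1)$, the centring constants are the solutions of
\[
\alpha n\,\P(\chi^2_K>b_{n,1})=1\;,\qquad \tfrac12K^2\alpha n\,\P(\chi^2_{2K+4}>b_{n,2})=1\;.
\]
\end{coro}

For independent coordinates, $\alpha$ is the average of $5/\sum_i\omega_i^4$. In particular, the univariate Kruskal--Wallis segmentation has
\[
b_{n,1}=2\log n-\log\log n+\log\tfrac{25}{\pi}+o(1),\qquad b_{n,2}=2\log n+4\log\log n+2\log\tfrac54+o(1)\;.
\]

\section{Conclusion}

Studentising by the Spearman matrix removes the copula for fixed groups, but not in a search for two or more change-points. The copula then determines the growth rate and, for odd $m$, the form of the limit law.

For odd $m$, an asymmetric copula with $\kappa>1$ and a degenerate point in $\Theta$ is covered by Theorem~\ref{th:first} only. Singular copulas, ties and growing $K$ are not treated. We have no rates of convergence and expect them to be slow. For moderate $n$ it is safer to calibrate $M_{n,m}$ by permuting whole observation vectors, which preserves the copula.

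\appendix

\section{Appendix: Preliminary estimates}
\label{app:prelim}

We write $N=\log n$, $L=\log N$, $\lambda=1/(2\kappa)$ and $b_d=b_{n,d}$. The constant $\beta\ge1$ bounds $|\xi_1|$, and $c,C$ are positive constants which may change from line to line. ``W.h.p.'' means with probability tending to one. A quantity is $o_\eps(1)$ if its upper limit in $n$ tends to 0 as $\eps\to0$. We use $o_\rho(1)$ as $\rho\to0$ and $o_A(1)$ as $A\to\infty$ in the same way.

For an integer interval $I$, let $S(I)=\sum_{i\in I}\xi_i$ and call $\En(I)=|S(I)|^2/|I|$ its \emph{energy}. By Hoeffding's inequality, w.h.p.\ all intervals of $(0,n]$ have energy at most $CN$. A \emph{$d$-chain} $\gamma=(\gamma_0<\dots<\gamma_d)$ consists of the segments $I_j=(\gamma_{j-1},\gamma_j]$, with lengths $\ell_j$ and means $x_j$. Its energy is $\En(\gamma)=\sum_j\En(I_j)$. A \emph{partition} is a chain with $\gamma_0=0$ and $\gamma_d=n$.

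\subsection{Removing the ranks}

In each coordinate,
\[
\frac2n\Big(R_i-\frac{n+1}2\Big)=2(U_i-\bar U)+\frac1n\sum_jg(U_i,U_j),\qquad g(s,t)=\operatorname{sgn}(s-t)-2(s-t)\;.
\]
The kernel $g$ is antisymmetric, and has mean zero and bounded variation in each variable. When summing over $i\in I$, the terms with $j\in I$ cancel. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\sup_s|\sum_{j\notin I}g(s,U_j)|\le C\sqrt{nN}$. Conditionally on $(U_j)_{j\notin I}$, Hoeffding's inequality then bounds the double sum by $CN\sqrt{n|I|}$. Both bounds fail with probability $O(n^{-3})$, so they hold w.h.p.\ for all $I$. Since also $\hat\Sigma_n-\Sigma=O_P(n^{-1/2})$,
\begin{equation}\label{eq:reduce}
M_{n,m}=\max_\gamma\En(\gamma)-\En((0,n])+o_P(1)\;,
\end{equation}
the maximum being over partitions into $m+1$ segments.

\subsection{Densities}

For $|x|\le2\beta$, set
\[
J(x)=\max_{|\theta|\le3\beta}\{\theta'x-\psi(\theta)\},\qquad D(x)=J(x)/|x|^2-\lambda,\qquad D(0)=\tfrac12-\lambda\;.
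\]
The function $J$ is convex with Lipschitz gradient, and $D$ is continuous. The choice $\theta=2\lambda x$ shows that $J(x)\ge\lambda|x|^2$, with equality exactly on $Z=\kappa\Theta\cup\{0\}$; note that $\nabla\psi(\theta)=\kappa\theta$ on $\Theta$. Near $Z$, $J$ is the Legendre transform of $\psi$. It is analytic there, and $\theta_x=\nabla J(x)$ is the parameter of $P_x$.

The tilted densities with $|\theta|\le3\beta$ are within constant factors of the original one. Their characteristic functions are therefore bounded in modulus by $\exp(-c\min(|t|^2,1))$ and, by the Hausdorff--Young inequality, bounded in some $\mathrm L^{p'}$, $p'<\infty$. Fourier inversion gives the local limit theorem for densities, uniformly over these tilts.

Undoing the tilt, we find that for $\ell\ge\ell_0$ the energy $v$ and direction $\omega$ of a segment of length $\ell$ have a density $p_\ell$ satisfying
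\begin{equation}\label{eq:dens}
p_\ell(v,\omega)\le Cv^{K/2-1}e^{-\lambda v-vD(x)},\qquad
p_\ell(v,\omega)\sim\frac{v^{K/2-1}e^{-\lambda v-vD(x)}}{2^{K/2}\Gamma(K/2)\sqrt{\det\nabla^2\psi(\theta_x)}}\;.
\end{equation}
Here $x=\sqrt{v/\ell}\,\omega$, the reference measure $d\omega$ is the uniform probability on the sphere, and the equivalence holds as $\ell\to\infty$, uniformly for $x$ near $Z$. Taking ratios of tilted densities also gives the following fact.
\begin{enumerate}
\item[(G)] Given that the mean of the segment is $x$, near $Z$, any $h\le4\ell/5$ of its observations have density at most $C$ with respect to $P_x^{\otimes h}$. If $h=o(\ell)$, their total variation distance to $P_x^{\otimes h}$ tends to 0.
\end{enumerate}

Call $x$ \emph{critical} if $D(x)\le N^{-1/2}$. For a segment with energy at least $cN$, non-critical means carry a factor $e^{-c\sqrt N}$ in \eqref{eq:dens} and are negligible in all the sums of densities below. Uniformly over critical $x$,
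\begin{equation}\label{eq:crit}
\theta_x=2\lambda x+o(|x|),\qquad J(x)=(\lambda+o(1))|x|^2\;.
\end{equation}
Hence, for critical $x$ and $v\asymp N$, replacing $v$ by $v+y$ multiplies $p_\ell$ by $e^{-\lambda y}(1+o(1))$, and replacing $\ell$ by $\ell(1+O(1/N))$ multiplies it by $1+o(1)$.

For $x\in Z$, the definition of $\kappa$ gives $\psi(\theta_x+\theta)-\psi(\theta_x)-\theta'x\le\kappa|\theta|^2/2$. For critical $x$, the centred version of $P_x$ is thus sub-Gaussian with constant $\kappa+o(1)$: use the continuity of $\nabla^2\psi$ for bounded $\theta$ and the boundedness of $\xi_1$ for large $\theta$.

\subsection{Weights}

For $1\le v\le4\beta^2\ell$, define
\[
w_\ell(v)=v^{K/2-1}\int e^{-vD(\sqrt{v/\ell}\,\omega)}d\omega\;.
\]
The $v$-derivative of $\ell J(\sqrt{v/\ell}\,\omega)$ lies in $[\lambda/2,C]$, and its $\ell$-derivative is $O(v/\ell)$. So $w_\ell(v)$ changes by a bounded factor when $\ell$ changes by $O(\ell/v)$. Integrating \eqref{eq:dens} gives
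\begin{equation}\label{eq:tail}
\P\big(\En((0,\ell])\ge v-a\big)\le Ce^{Ca}e^{-\lambda v}w_\ell(v),\qquad a\ge0\;,
\end{equation}
a bound which is trivial for $\ell<\ell_0$. Put
\[
A_1(v)=\sum_{\ell\le2n}\frac v\ell\,w_\ell(v)\le CNv^{K/2},\qquad
A_2(v)=\sum_\ell\frac{v^2}{\ell^2}\,w_\ell(v)\asymp v^{K/2}\int_0^{2\beta}\!\!\int s\,e^{-vD(s\omega)}d\omega\,ds\;.
\]
A Laplace integral over a compact semianalytic domain, whose non-negative phase has a zero and whose phase and amplitude are analytic near the zeros, is of exact order $v^{-a'}(\log v)^{b}$ for some $a',b\ge0$ \citep{agv,lin}. This applies in the variables $(s,\omega)$, so that
\begin{equation}\label{eq:rv}
A_2(v)\asymp v^a(\log2v)^b\;.
\end{equation}
If $\kappa=1$, then $D\ge0$ forces the cubic term of $J$ at the origin to vanish. Hence $D(s\omega)\le Cs^2$ and $a\ge K/2-1>-1$. If $\kappa>1$, then $D$ vanishes at least quadratically at a non-zero point, so $a\ge0$; moreover $A_2\asymp1$ if all points of $\Theta$ are non-degenerate.

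When $\kappa>1$, fix $s_0>0$ such that $D\ge c$ on $|x|\le2s_0$, and call $(\ell,v)$ \emph{flat} if $v/\ell<s_0^2$. Flat terms carry a factor $e^{-cv}$, whence
\begin{equation}\label{eq:A1}
A_1(v)\le C\{A_2(v)+Ne^{-cv}\}\qquad(\kappa>1)\;.
\end{equation}
Let $a_1=A_2(N)$. Let $a_2=N^{K/2+2}a_1$ if $\kappa=1$, and $a_2=Na_1^2$ if $\kappa>1$. The above bounds give, for $u\asymp N$ and all $z\ge1$,
\begin{equation}\label{eq:weights}
A_2(z)\le Ca_1(1+|z-u|)^C,\qquad\sum_{v}A_2(v)A_1(z-v)\le Ca_2(1+|z-u|)^C\;.
\end{equation}

\subsection{A union bound of the right order}

A \emph{configuration} is a chain $\gamma$ together with positive integers $v_j$. It \emph{occurs} if $\lfloor\En(I_j)\rfloor+1=v_j$ for all $j$. Put $r_j=v_j/\ell_j$ and $r_0=r_{d+1}=0$. We only consider configurations with all $r_j\le2\beta^2$, since no others can occur. The \emph{box} of a configuration is obtained by moving each $\gamma_j$ by at most $\varrho_j=1/\{20(r_j+r_{j+1})\}$, keeping the $v_j$. For partitions, $\gamma_0$ and $\gamma_d$ are not moved.

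\begin{lemma}\label{lem:union}
Let $\mathcal A$ be a set of configurations and $\mathcal A^+$ the union of their boxes. The probability that a member of $\mathcal A$ occurs is at most
\[
C\sum_{\mathcal A^+}\ \prod_{j:\ \gamma_j\text{ movable}}(r_j+r_{j+1})\ \prod_{j=1}^dw_{\ell_j}(v_j)\,e^{-\lambda v_j}\;.
\]
If one also requires that some $S(I_j)/\sqrt{\ell_j}$ vary by more than $A/\sqrt{v_j}$ over the box of that member, then $C$ can be replaced by $o_A(1)$.
\end{lemma}

\paragraph{Proof.}
Fix the $v_j$, and choose a maximal subfamily of $\mathcal A$ whose boxes, shrunk by a factor 4, are disjoint. Within a box, $\ell_j$ varies by at most $\ell_j/(10v_j)$. The full boxes of the subfamily therefore cover $\mathcal A$, and the summand varies by a bounded factor over a box. Each shrunk box has at least $c\prod\varrho_j$ points. So it suffices to bound the probability of an occurrence in one box by $C\prod_jw_{\ell_j}(v_j)e^{-\lambda v_j}$.

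Remove a margin of radius $3\varrho_j$ around each movable $\gamma_j$, leaving cores $I_j^\circ$. Let $\Omega$ be the sum over $j$ of $\varrho_j^{-1/2}\max|S(I)|$, the maximum being over intervals in the $j$th margin. Then $\Omega$ is independent of the cores and has uniformly sub-Gaussian tails. An occurrence in the box implies $\En(I_j^\circ)\ge v_j-C(1+\Omega)$ for all $j$. It also implies that $S(I_j)/\sqrt{\ell_j}$ varies by at most $C(1+\Omega)/\sqrt{v_j}$ over the tripled box. Both claims follow from \eqref{eq:tail} by conditioning on $\Omega$.\hfill$\square$

\medskip
We call \emph{weight} such a sum taken over lengths and energies only, without the exponential factors. Thus \eqref{eq:weights} bounds the weights of the 1-chains and 2-chains of energy $z$. Applying the lemma to 1-chains, with $w_\ell(v)\le v^{K/2}$, shows that with probability at least $1-C_\eps e^{-cA}$,
\begin{equation}\label{eq:modulus}
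\En(I)\le(2\kappa+\eps)\log(n/|I|)+A\quad\text{for all }I\subset(0,n]\;.
\end{equation}
We shall also use the multivariate Darling--Erd\H os theorem \citep{horvath}:
\begin{equation}\label{eq:DE}
\P\Big(\max_{\ell\le n}\En((0,\ell])\le\tau_n+2z\Big)\to\exp(-e^{-z}/2)\;.
\end{equation}

\subsection{The function $H$}

Take independent observations with law $P_x$ up to time 0 and $P_y$ afterwards, where $x\neq y$. For $h\in\mathbb Z$, let $W(h)$ be the log-likelihood ratio of a change at $h$ against a change at 0. Its maximiser $\hat h$ is almost surely unique. The Sparre Andersen--Spitzer formula \citep[Section XII.7]{feller}, applied on both sides, gives $\P(\hat h=0)=H(x,y)$. Changing the measure by $e^{W(h)}$ moves the change to $h$, so
\begin{equation}\label{eq:shift}
\PE[e^{W(h)};\ \hat h=h]=H(x,y)\quad\text{for all }h\;.
\end{equation}
This device is in the spirit of \citet{sy}.

Let $x,y$ be near $Z$, and $\delta^2=(\theta_x-\theta_y)'\nabla^2\psi(\theta_x)(\theta_x-\theta_y)$. By the Pinsker and Berry--Esseen inequalities, the $i$th integral in the definition of $H$ differs from $2\Phi(-\delta\sqrt i/2)$ by $O(\min(\delta\sqrt i,1/\sqrt i))$. The total effect on $\log H$ is $O(\sqrt\delta)$. Also $\exp\{-2\sum_ii^{-1}\Phi(-\delta\sqrt i/2)\}\sim\delta^2/2$ as $\delta\to0$ \citep{siegmund}. Therefore
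\begin{equation}\label{eq:H}
H(x,y)\sim\delta^2/2\quad\text{as }\delta\to0\;.
\end{equation}
Off the diagonal, $H$ is continuous and positive. Hence $H(x,y)\asymp|x-y|^2$ near $Z$, and $H(x,y)\le C(|x|^2+|y|^2)$ everywhere.

\section{Appendix: Chains of maximal energy}
\label{app:chains}

In this appendix, either $d=1$, or $d=2$ and the copula is in regime (I) or (II). We write $v_j$ for the energy of $I_j$, the rounding in Lemma~\ref{lem:union} being immaterial. A $d$-chain is \emph{$\eps$-regular} if $\min_j\ell_j\le N^{1/\eps}$ and, when $d=2$,
\[
|x_1-x_2|\ge\eps\max_j|x_j|,\qquad v_j\ge2\kappa\log\ell_{3-j}+\eps N\quad(j=1,2)\;.
\]
An $\eps$-regular chain with energy $2\kappa N+o(N)$ has length at most $n^{1-2\lambda\eps+o(1)}$.

\begin{lemma}\label{lem:regular}
(a) If $u\sim2\kappa N$, then $q_{n,d}(u)\asymp a_de^{-\lambda u}$ and $q_{n,d}(u+y)/q_{n,d}(u)\to e^{-\lambda y}$. Chains that are not $\eps$-regular contribute a fraction $o_\eps(1)$ of $q_{n,d}(u)$. In particular,
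\begin{equation}\label{eq:b}
b_d=2\kappa(N+\log a_d)+O(1)\;.
\end{equation}
(b) Fix $y$ and an interval $\Delta\subset[0,1]$. All $d$-chains with energy above $b_d+y$ have length $o_P(n)$. The probability that the $d$-chain of maximal energy in $n\Delta$ exceeds $b_d+y$ without being $\eps$-regular is $o_\eps(1)$.
\end{lemma}

\paragraph{Proof.}
The upper bound on $q_{n,d}$ follows from \eqref{eq:tail}, \eqref{eq:weights} and the bound on $H$. The lower bound follows from \eqref{eq:dens} and $H(x,y)\asymp|x-y|^2$. For $d=2$, one keeps only $v_1,v_2\ge u/3$, together with $\ell_1\le N^C$ and $n^{1/8}\le\ell_2\le n^{1/4}$ in regime (I), and with $|x_1-x_2|\ge c$ in regime (II). The last restriction retains a fixed fraction of the sum, either by symmetry or because each non-degenerate point contributes an amount of order one. This proves \eqref{eq:b}.

We now discard the irregular chains, both from $q_{n,d}$ and, through Lemma~\ref{lem:union}, from the event in (b). By \eqref{eq:weights} we may assume that the total energy is within a constant of the threshold. For $d=1$, the lengths above $N^{1/\eps}$ have weight $O(N^{K/2+2-1/\eps})$, which is negligible.

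Let $d=2$ in regime (I), and assume by symmetry that $r_1\ge r_2$. The weight is then a sum of terms $O(r_1^2r_2w_{\ell_1}(v_1)w_{\ell_2}(v_2))$. We have $r_2w_{\ell_2}(v_2)\le v_2^{K/2}/\ell_2$ and, by \eqref{eq:rv}, $\sum_{v\le CN}A_2(v)\le CNa_1$. Hence each of the sets
\[
\ell_1>N^{1/\eps},\qquad\ell_2<n^\eps,\qquad v_2<2\eps N,\qquad|v_1-2\log\ell_2|\le3\eps N
\]
has weight $o_\eps(1)a_2$. A remaining chain is either regular or has $v_1<2\log\ell_2-3\eps N$. The latter case is excluded from $q_{n,2}$ by definition. It also gives $v_2>2\log(n/\ell_2)+2\eps N$, which contradicts \eqref{eq:modulus}.

Let $d=2$ in regime (II). By \eqref{eq:b}, $b_2-b_1\ge2\kappa L-C$, and by Lemma~\ref{lem:union} no interval has energy above $b_1+O_P(1)$. So we may assume $\min v_j\ge L$; this holds in $q_{n,2}$ by definition. By \eqref{eq:rv} and \eqref{eq:A1}, the chains with $L\le\min v_j\le2\eps N$ have weight $o_\eps(1)a_2$. Among the others, those with a flat segment are negligible.

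The remaining chains have length $O(N)$, and the sum of their individual probabilities is $O(na_2e^{-\lambda u})$, because $r_j\ge s_0^2$. They are regular unless $|x_1-x_2|\le\eps\beta$, and in that case $H(x_1,x_2)\le C\eps^2$. If such a chain is maximal, moving $\gamma_1$ to the right cannot increase its energy. By \eqref{eq:local} below, whose remainder is non-negative, the first $\lfloor1/\eps\rfloor$ partial sums of $\xi_i-x_2$ in $I_2$ then all have a component at most $\beta/2$ in the direction of $x_1-x_2$. By (G) and Donsker's theorem, this has conditional probability $o_\eps(1)$.

This proves (b) and the claim on irregular chains in (a). Finally, for regular chains with critical means, shifting $v_1$ by $y$ multiplies the integrand of $q_{n,d}$ by $e^{-\lambda y}(1+o(1))$, and maps $2\eps$-regular chains to $\eps$-regular ones. Applying this with $y$ and $-y$ gives the limit of the ratio.\hfill$\square$

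\medskip
Cut $(0,n]$ into \emph{blocks} of length $n_\eps=\lfloor n^{1-\lambda\eps/2}\rfloor$. For a $d$-chain, put $x_0=x_{d+1}=0$ and $\delta_j=|x_j-x_{j+1}|$. Let $\underline\ell_j$ be the smallest length of a segment of the chain adjacent to $\gamma_j$. For regular chains with energy of order $N$, $\delta_j^2\underline\ell_j\asymp N$, with constants depending on $\eps$.

\begin{lemma}\label{lem:local}
Let $\gamma$ be a $d$-chain in a block, farther from the ends of the block than its own length. Condition on its means. Assume that they are critical, that $\gamma$ is $(\eps/2)$-regular, and that $\En(\gamma)=b_d+O(1)$. The following hold uniformly.

(a) W.h.p., every chain $\gamma'$ in the block with at most $d$ segments and energy at least $2\kappa N-\sqrt N$ has $d$ segments and satisfies $|\gamma_j'-\gamma_j|=o(\underline\ell_j)$.

(b) The maximal $d$-chain of the block is $\gamma+h$ with $h_j=O_P(\delta_j^{-2})$. For each $A$, uniformly over $|h_j|\le A\delta_j^{-2}$,
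\[
\lambda\{\En(\gamma+h)-\En(\gamma)\}=\sum_{j=0}^dW_j(h_j)+o_P(1)\;,
\]
where the $W_j$ are independent log-likelihood ratio walks for the pairs $(x_j,x_{j+1})$.
\end{lemma}

\paragraph{Proof.}
(a) Let $\mu_i$ equal $x_j$ on $I_j$ and 0 elsewhere, and let $\eta=\xi-\mu$. Call \emph{noise} the energy computed from $\eta$. We first prove two bounds.
\begin{enumerate}
\item[(N1)] Chains in the block with at most two segments have noise at most $2\kappa\log n_\eps+o_P(N)$.
\item[(N2)] Intervals of length at least $s\ge1$ with an endpoint in a given window of length $s'$ have noise at most $2\kappa\log(1+s'/s)+o_P(N)$.
\end{enumerate}
Suppose first that the $\eta_i$ are independent, centred and sub-Gaussian with constant $\kappa+o(1)$. Integrating the sub-Gaussian inequality against a Gaussian $\theta$ shows that the noise of a given chain has a bounded exponential moment of any order $\lambda'<\lambda$. W.h.p.\ all intervals have noise at most $CN$. Rounding the endpoints of a segment to within a fraction $1/N$ of its length then changes the square root of its noise by $O(1)$. After rounding, in which the middle point of a 2-chain is kept, there remain $n_\eps N^C$ chains in (N1) and $(1+s'/s)N^C$ intervals in (N2). The union bound gives both claims.

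Under the conditional law, cut each $I_j$ into four nearly equal parts. A competing chain has at most three endpoints, so it leaves one part of each $I_j$ uncut. Setting $\eta=0$ on these parts changes the square root of its noise by $O_P(1)$, and (G) applies to the remaining observations. There are at most 16 choices of parts, so (N1) and (N2) follow.

Say that an interval $I'$ is \emph{attached} to $I_j$ if it meets $I_j$ and $N^{-3}\le|I'|/\ell_j\le N^3$. By (N2), attached intervals have noise $o_P(N)$. If $I'$ is not attached to $I_j$, the values of $\mu$ on $I_j$ contribute $o(1)$ to $S(I')/\sqrt{|I'|}$.

If no segment of $\gamma'$ is attached, (N1) gives $\En(\gamma')\le2\kappa N-\eps N/2+o_P(N)$, which is too small. Suppose next that $\gamma'$ has one segment attached to $I_j$ and one unattached segment. By (N2), the latter has noise at most $2\kappa\log\ell_j+o_P(N)$. This is $o_P(N)$ if $I_j$ can be taken to be the shorter segment of $\gamma$. Otherwise the first segment is attached to $I_j$ only, and regularity gives
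\[
\En(\gamma')\le v_j+2\kappa\log\ell_j+o_P(N)\le\En(\gamma)-\eps N/2+o_P(N)\;,
\]
which is again too small.

Hence $\gamma'$ has noise $o_P(N)$. The orthogonal projection $\mu'$ of $\mu$ on the span of the indicators of its segments therefore satisfies $\|\mu-\mu'\|^2=o_P(N)$. If $\gamma'$ had no endpoint within $\rho\underline\ell_j$ of $\gamma_j$, for a fixed $\rho<1/2$, then $\mu'$ would be constant on that window. This would give $\|\mu-\mu'\|^2\ge\lfloor\rho\underline\ell_j\rfloor\delta_j^2/2\ge c_\eps\rho N$. The $d+1$ windows are disjoint, which proves (a).

(b) Use the identity $|\ell x+s|^2/(\ell+h)=\ell|x|^2+2x's-h|x|^2+|s-hx|^2/(\ell+h)$. Let $\sigma_j(h)$ be the signed sum of $\eta$ from $\gamma_j$ to $\gamma_j+h$. For $|h_j|\le\underline\ell_j/4$,
\begin{equation}\label{eq:local}
\En(\gamma+h)-\En(\gamma)=\sum_j\big\{2(x_j-x_{j+1})'\sigma_j(h_j)-|h_j|\delta_j^2\big\}+\mathrm{rem}\;,
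\end{equation}
where $0\le\mathrm{rem}\le C\sum_j(h_j^2\delta_j^2+|\sigma_j(h_j)|^2)/\underline\ell_j$. By (a), only $h_j=o(\underline\ell_j)$ matters. By (G), the observations involved may then be taken independent, with the tilted laws.

The H\'ajek--R\'enyi inequality gives $|\sigma_j(h)|\le(|h|\delta_j+A/\delta_j)/8$ for all $h$, with probability at least $1-C/A$. On this event \eqref{eq:local} is at most $CA-\frac12\sum_j|h_j|\delta_j^2$, which localises the maximiser. Finally,
\[
\log\frac{dP_x}{dP_y}(\xi)=(\theta_x-\theta_y)'(\xi-y)-\{J(y)-J(x)-\theta_x'(y-x)\}\;.
\]
For adjacent means $x,y$, regularity and \eqref{eq:crit} give $\theta_x-\theta_y=2\lambda(x-y)+o(|x-y|)$, and the term in braces is $(\lambda+o(1))|x-y|^2$. Comparison with \eqref{eq:local} completes the proof.\hfill$\square$

\medskip
Cut $[0,1]$ into $p$ equal intervals $\Delta_i$. Let $b_d+2\kappa Y_{i,d}$ be the maximal energy of a $d$-chain in $n\Delta_i$. In regime (III), let $\mathcal L=[N^{10},ne^{-L^2}]$, and let $\tau_n+2G_i^n$ be the maximal energy of an interval with length in $\mathcal L$ that is adjacent to the maximal 1-chain of $n\Delta_i$. Define $G_0^n$ in the same way from the initial and final intervals of $(0,n]$.

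\begin{lemma}\label{lem:poisson}
For fixed $p$, the $Y_{i,d}$, the bridge $n^{-1/2}\{S((0,nt])-tS((0,n])\}$ and, in regime (III), the $G_i^n$ converge jointly to independent limits. The limit of $Y_{i,d}$ has c.d.f.\ $\exp(-e^{-y}/p)$, that of the bridge is $\mathbf B$, and that of $G_i^n$ is standard Gumbel.
\end{lemma}

\paragraph{Proof.}
Let $E_d(y)$ be the event that the maximal $d$-chain of a given block is $\eps$-regular and has energy above $b_d+y$. We claim that
\begin{equation}\label{eq:block}
\P(E_d(y))=\frac{n_\eps}n\{e^{-\lambda y}+o_\eps(1)\},\qquad\P(E_1(y)\cap E_2(y'))=o(n_\eps/n)\;.
\end{equation}

Partition the chains into \emph{cells} as follows. Group each length into successive ranges $[\ell,\ell+\lceil\ell/(200\kappa N)\rceil)$. For given ranges, group $\gamma_1$ into intervals whose size is that of the smallest range. Choose a base chain $\gamma$ in each cell $\mathcal C$. A cell lies in the box of each of its chains of energy $2\kappa N+o(N)$, and $|\mathcal C|\asymp\prod_j\delta_j^{-2}$ when the base is regular.

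By Lemma~\ref{lem:union}, at a cost $o_A(1)n_\eps/n$, we may assume that the maximal chain has energy below $b_d+A$ and that its standardised sums vary by at most $A/\sqrt{v_j}$ over its cell. The base then has energy $b_d+O(1)$. It is $(\eps/2)$-regular if the maximal chain is $\eps$-regular, and the maximal chain is $\eps$-regular if the base is $2\eps$-regular. Non-critical means and cells near the ends of the block are negligible. The probabilities of the retained base data, summed over cells, are $O(n_\eps/n)$. So uniform $o(1)$ errors in conditional probabilities are harmless.

Condition on the base, write $\En(\gamma)=b_d+y+t$, and let $\hat h$ maximise $W(h)=\sum_jW_j(h_j)$. By Lemma~\ref{lem:local}(b), the conditional probability that the maximal chain lies in $\mathcal C$ and exceeds $b_d+y$ is
\[
\P(\gamma+\hat h\in\mathcal C,\ W(\hat h)>-\lambda t)+o(1),\qquad t\neq0\;.
\]
To justify dropping the $o_P(1)$ term, pass to a subsequence along which the means and the rescaled cell converge. If $\delta_j$ has a positive limit, $W_j$ converges to a walk with continuous increments. Otherwise $W_j(\cdot/\delta_j^2)$ converges to a Brownian motion with triangular drift, whose maximiser has a continuous law. The limiting maximiser is unique and almost surely avoids the boundary of the cell, and the maximum has no atom except possibly at 0.

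Now vary $t$ by varying $v_1$. The density is proportional to $e^{-\lambda t}(1+o(1))$, and the limiting walks are unaffected. By \eqref{eq:shift},
\[
\int_{\mathbb R}\lambda e^{-\lambda t}\,\P(\gamma+\hat h\in\mathcal C,\ W(\hat h)>-\lambda t)\,dt
=\PE[e^{W(\hat h)};\ \gamma+\hat h\in\mathcal C]=|\mathcal C|\prod_{j=0}^dH(x_j,x_{j+1})\;.
\]
Large $|t|$ contribute uniformly little, since the maximum of $W$ over the cell is sub-Gaussian. The right-hand side equals $|\mathcal C|\int_0^\infty\lambda e^{-\lambda t}\prod_jH(x_j,x_{j+1})\,dt$, and the integrand of $q_{n,d}$ varies by a factor $1+o(1)$ over the lengths of a cell. Summing over cells thus gives $n_\eps$ times the regular part of $q_{n,d}(b_d+y)$. Lemma~\ref{lem:regular}(a) yields the first claim in \eqref{eq:block}. The second follows from the same summation and Lemma~\ref{lem:local}(a).

In regime (III), moving an interval with length in $\mathcal L$ by $O(N)$ changes its energy by $o(1)$. For such lengths and $v\le CN$,
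\begin{equation}\label{eq:gauss}
w_\ell(v)e^{-\lambda v}\le Cv^{K/2-1}e^{-v/2}\;.
\end{equation}
By Lemma~\ref{lem:union} and \eqref{eq:gauss}, the probability that an interval with energy above $b_1+y$ is adjacent to one with energy above $\tau_n+2z$ and length above $n_\eps/N$ is $o_\eps(1)$. The mark can therefore be computed from the observations of the block at distance more than $N$ from the base. These are i.i.d.\ and independent of the local walks. By \eqref{eq:DE}, applied on both sides, requiring the mark to be at most $z$ multiplies the first probability in \eqref{eq:block} by $\exp(-e^{-z})+o_\eps(1)$. The variable $G_0^n$ involves only $o(n)$ observations, which can be left out of everything else.

By Lemmas~\ref{lem:union} and~\ref{lem:regular}(b), up to probability $o_\eps(1)$, the maximum over $n\Delta_i$ exceeds $b_d+y$ exactly when $E_d(y)$ occurs in one of its blocks. Blocks are independent, so \eqref{eq:block} and the Poisson approximation give the joint limit of the $Y_{i,d}$ and $G_i^n$.

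Finally, replace each of the $O_P(1)$ blocks where some $E_d(y)$ occurs by an independent block conditioned on none occurring. The new sequence is independent of the positions, heights and marks of the exceedances. Its partial sums differ from the original ones by $O_P(\sqrt{n_\eps N})=o_P(\sqrt n)$. This gives the asymptotic independence of the bridge.\hfill$\square$

\section{Appendix: Proof of Theorems~\ref{th:first}, \ref{th:even} and \ref{th:odd}(a)}
\label{app:main}

Let $k=\lfloor m/2\rfloor$. By \eqref{eq:reduce}, we study partitions of large energy.

\paragraph{Step 1: types.}
Assign each change-point to the adjacent segment with the larger $r_j$, breaking ties to the left. A segment has \emph{type} $e_j\in\{0,1,2\}$ if it receives $e_j$ change-points. The first product in Lemma~\ref{lem:union} is then at most $C\prod_jr_j^{e_j}$.

Since $\sum e_j=m$, there is one more segment of type 0 than of type 2. In the sum over lengths, one length of type 0 is determined by the others, each further one contributes a factor $n$, and types 1 and 2 contribute $A_1$ and $A_2$. The partitions with $i$ segments of type 2 and energy at least $t$ thus contribute at most $n^iN^Ce^{-\lambda t}$. As $i\le k$, this proves the upper bound in Theorem~\ref{th:first}. The lower bound will follow from Theorem~\ref{th:even}, \eqref{eq:b} and $M_{n,2k+1}\ge M_{n,2k}$.

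Let now $k\ge1$. The same bound shows that w.h.p.\ every partition with energy at least $2\kappa kN-CL$ has $k$ segments of type 2, and that its $k+1$ segments of type 0 are longer than $nN^{-C'}$. There is always a 0 between two 2's, and between a 2 and an end of the sample. For $m=2k$, the sequence of types is therefore $(0,2,0,\dots,2,0)$. For $m=2k+1$, a single 1 is inserted into this sequence. Either it is next to a 2, with which it forms a 2-chain, or it is at an end of the sample.

\paragraph{Step 2: separation.}
Let $t_n$ be the centring constant in the theorem to be proved. Fix $A$, and work on the event where:
\begin{itemize}
\item \eqref{eq:modulus} holds with $\eps=1$;
\item all 1-chains have energy at most $b_1+A$;
\item if $m$ is odd, all 2-chains have energy at most $b_2+A$, and all initial and final intervals have energy at most $b_2-b_1-cL$.
\end{itemize}
This event has probability $1-o_A(1)$. For the last condition, use \eqref{eq:DE} and note that $b_2-b_1$ is $(K+4)L+O(1)$ in regime (I) and at least $2\kappa L-C$ in regime (II).

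We claim that, on this event and except with probability $o_\rho(1)$, every partition with energy at least $t_n-A$ consists of $k+1$ segments longer than $\rho n$, alternating with $k$ chains.

Let $g$ be the smallest length of type 0. The energies of type 0 sum to at most $V=C_A\log(en/g)$. Suppose first that there is no 1 at an end. Each of the $k$ chains then has energy within $V+C_A$ of its own $b_d$. By \eqref{eq:weights} and \eqref{eq:b}, the sum in Lemma~\ref{lem:union} over all energies and over the lengths within the chains is at most $C_AV^Cn^{-k}$. Summing over $g$ and over $k-1$ further lengths of type 0, the probability that $g\le\rho n$ is at most
\begin{equation}\label{eq:sep}
\frac{C_A}n\sum_{g\le2\rho n}\log^C(en/g)=o_\rho(1)\;.
\end{equation}

Suppose next that there is a 1 at an end. The $k$ segments of type 2 then have energies within $V+C_A$ of $b_1$. The previous bound is multiplied by $(a_1/a_2)\sum_{v\le CL}A_1(v)$, which is $O(1)$ in both regimes, so \eqref{eq:sep} still applies. But here the energies of type 0 must sum to at least $cL-C_A$, which forces $g=o(n)$. This case is therefore excluded, and the claim follows.

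\paragraph{Step 3: the limit.}
Let $\zeta$ be the asserted limit, and $\zeta^\rho$ the same supremum restricted to $t_{(j+1)}-t_{(j)}>\rho$ for all $j$. Then $\zeta^\rho$ is finite and increases to $\zeta$ as $\rho\to0$. Let $Q_n$ be $Q$ computed from the bridge of Lemma~\ref{lem:poisson}.

Let $\zeta_n^{\rho,p}$ be the maximum of $2\kappa\sum Y_{i,d}+Q_n$ over $k$ intervals $\Delta_i$ whose midpoints have spacings above $\rho$, with $Q_n$ evaluated at these midpoints. Here all $d$ equal 1, except that one of them equals 2 if $m$ is odd. By Lemma~\ref{lem:poisson}, $\zeta_n^{\rho,p}$ converges in law to $\zeta^\rho$ as $n\to\infty$ and then $p\to\infty$.

Use the maximal chains of the chosen intervals to form a partition. They have length $o_P(n)$. The energies of the other segments, minus $\En((0,n])$, therefore add up to $Q_n$, up to an error that vanishes in probability as $n\to\infty$ and then $p\to\infty$. Up to such an error, $M_{n,m}-t_n\ge\zeta_n^{\rho,p}$. In particular, $M_{n,m}-t_n$ is bounded below in probability.

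Step 2 now applies to the optimal partition, except with probability $o_\rho(1)$. Its long segments have bounded energy, so each of its chains has energy at least $b_d-O_P(1)$. By Lemmas~\ref{lem:union} and~\ref{lem:regular}(b), each chain is short and w.h.p.\ lies in a single $n\Delta_i$. Hence $M_{n,m}-t_n\le\zeta_n^{\rho/2,p}$, up to the same kind of error. This proves tightness, and so $\zeta<\infty$ by the lower bound. Letting $n\to\infty$, $p\to\infty$ and $\rho\to0$ concludes the proof.

\section{Appendix: Proof of Theorem~\ref{th:odd}(b)}
\label{app:three}

Here $Z=\{0,x^*\}$, $A_2\asymp1$, and $t_n=kb_1+\tau_n$. Non-degeneracy gives
\begin{equation}\label{eq:nondeg}
|x|^2D(x)\ge c\min(|x|^2,|x-x^*|^2),\qquad\text{whence}\qquad\sum_vw_\ell(v)\le C\ \text{ for every }\ell\;.
\end{equation}

Consider a partition with energy at least $t_n-A$. It has the structure found in Step 1 of Appendix~\ref{app:main}; let $I^*$ be its segment of type 1. W.h.p.\ the segments of type 0 have energy $O(L)$, by \eqref{eq:modulus}. So does $I^*$ if it lies at an end, by \eqref{eq:DE}. No 1-chain or 2-chain exceeds $2\kappa N+CL$, so each of the $k$ chains has energy $2\kappa N+O(L)$.

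By Lemma~\ref{lem:union}, a class of values $(\ell,v)$ for $I^*$ therefore contributes at most $L^Ce^{-\lambda\tau_n}$ times its weight $\sum(v/\ell)w_\ell(v)$. Since $e^{\lambda\tau_n}\ge N^{1/\kappa}$, every class whose weight is bounded by a power of $L$ is negligible. This removes the flat $I^*$ with length outside $\mathcal L$, and the non-flat $I^*$ at an end.

\paragraph{Splitting a short segment gains too little.}
Suppose that $I^*$ is non-flat and belongs to a 2-chain $\gamma$. The other segment of $\gamma$ is then non-flat too, and both have length $O(N)$. Summing \eqref{eq:dens} over the $O(nN^2)$ such chains shows that w.h.p.\ all those with energy above $2\kappa N-CL$ satisfy $\sum_jv_jD(x_j)\le C'L$. By \eqref{eq:nondeg} and non-flatness, $\ell_j|x_j-x^*|^2=O(L)$. Let $I=I_1\cup I_2$ have mean $\bar x$. Then
\begin{equation}\label{eq:gain}
\En(\gamma)-\En(I)=\sum_j\ell_j|x_j-\bar x|^2=\Big(\frac1{\ell_1}+\frac1{\ell_2}\Big)|S(I_1)-\ell_1\bar x|^2=O(L)\;.
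\end{equation}

The expected number of intervals $I$ with length $O(N)$ and energy above $2\kappa N-O(L)$ is at most $N^C$. Condition on the unordered values in such an interval, and apply Hoeffding's inequality for sampling without replacement. It follows that w.h.p., for all these $I$ and all intervals $I'\subset I$,
\[
\big|S(I')-|I'|\bar x\big|\le C\sqrt{|I'|L}\;.
\]
Moving $\gamma_1$ so that the shorter length changes by a factor $1+O(L^{-3})$ thus changes \eqref{eq:gain} by $o(1)$, and keeps $r_j\ge s_0^2/2$.

We may therefore assume that the shorter length lies in a fixed geometric grid of $O(L^4)$ integers, containing all integers up to $L^3$. The boxes have bounded radius at the three endpoints of $\gamma$. By \eqref{eq:nondeg}, the shorter segment now has total weight $O(L^4)$, while the longer one has weight $O(1)$ for each value of its energy. This case is negligible as well.

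\paragraph{The remaining case.}
Now $|I^*|\in\mathcal L$. Merge $I^*$ with its neighbour of type 0, which is longer than $nN^{-C'}$. This changes the energy of the neighbour by $o(1)$. The total energy is thus $\En(I^*)+o(1)$ plus that of a partition with $2k$ change-points.

By \eqref{eq:gauss}, the weight of $I^*$ at energy $\tau_n+i$, $i\ge0$, is at most $Ce^{\lambda\tau_n}e^{-ci}$. Repeat the computation leading to \eqref{eq:sep}, on the event given by the first two conditions of Step 2, with $V+i$ in place of $V$ and no restriction on $g$. It shows that $\En(I^*)>\tau_n+A'$ has probability $o_{A'}(1)$.

Otherwise the merged partition has energy at least $kb_1-A-A'-1$, and Step 2 for $m=2k$ applies to it. Its $k$ short segments are thus well separated, with energies $b_1+O_P(1)$ and lengths $O(N)$.

For fixed $y$, the expected number of intervals of length $O(N)$ in $n\Delta_i$ with energy above $b_1+y$ is $O(1/p)$. By independence, the probability that some $n\Delta_i$ contains two disjoint ones is $O(1/p)$. Outside this event, each short segment meets the maximal 1-chain of its $n\Delta_i$. Hence
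\[
\En(I^*)\le\tau_n+2\max_i G_i^n+o(1)\;,
\]
where $i$ ranges over 0 and the indices of the $k$ intervals used. Conversely, this value is attained by adding one change-point to the partition formed from the maximal 1-chains. Step 3 of Appendix~\ref{app:main} now applies with $2\max_i G_i^n$ added inside $\zeta_n^{\rho,p}$, and Lemma~\ref{lem:poisson} gives the stated limit.

\section{Appendix: Proof of Proposition~\ref{prop:kappa} and of the corollaries}
\label{app:ex}

\paragraph{Proposition~\ref{prop:kappa}.}
(a) We have $\sinh(t)/t<e^{t^2/6}$ for $t\neq0$. With $a=\Sigma^{-1/2}\theta$, convexity gives $\psi(\theta)\le\|a\|_1^2/6\le K|\theta|^2/\{6\lambda_{\min}(\Sigma)\}$.

(b) Under independence, the same inequality gives $\psi(\theta)<|\theta|^2/2$, and $c_4(\omega)=-\frac65\sum_i\omega_i^4$. For nearby radially symmetric copulas, $\psi(s\omega)=s^2/2+c_4(\omega)s^4/24+O(s^6)$ uniformly, with $c_4\le-c$. This settles small $s$. Locally uniform convergence of $\psi$ settles moderate $s$, and $\psi(\theta)\le\beta|\theta|$ settles large $s$.

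(c) A non-zero cubic term makes $2\psi(\theta)>|\theta|^2$ for some small $\theta$. For the example, let $\pi_1,\pi_2$ be the first two non-constant Legendre polynomials on $[0,1]$, and take the copula density
\[
1+\eps\{\pi_1(u_1)\pi_2(u_2)+\pi_2(u_1)\pi_1(u_2)\}\;.
\]
Then $3\Sigma=\operatorname{Id}$, and the points of $\Theta$ are $O(\eps)$. For $\theta=\eps s\omega$, as $\eps\downarrow0$,
\[
\eps^{-2}\{\psi(\theta)/|\theta|^2-\tfrac12\}\to c\,s\,\omega_1\omega_2(\omega_1+\omega_2)-s^2(\omega_1^4+\omega_2^4)/20\;,
\]
with two derivatives in $(s,\omega)$, uniformly for bounded $s$. The limit has a unique maximiser, in the direction $(1,1)/\sqrt2$, and it is non-degenerate. The same is therefore true for small $\eps$.

(d) Let the two underlying Gaussian coordinates be $Y$ and $\rho Y+\sqrt{1-\rho^2}\,Y'$. The standardised difference of their images under $\Phi$ is a unit linear form in $\xi_1$. As $\rho\to1$, it converges in mean square to $\varphi(Y)Y'/\{\PE\varphi(Y)^2\}^{1/2}$. The sub-Gaussian constant of this limit is $\varphi(0)^2/\PE\varphi(Y)^2=\sqrt3$, and Fatou's lemma concludes.

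(e) Let $1/\eps$ be an integer. Draw the first two coordinates of $U_1$ independently with probability $\eps$, and otherwise uniformly on the diagonal squares of side $\eps$. Let the other coordinates be independent. The difference of the first two has variance at most $\eps$, and exceeds $1/2$ with probability at least $\eps/8$. Chernoff's bound gives $\eps/8\le\exp\{-1/(8\kappa\eps)\}$, so $\kappa\to\infty$ as $\eps\to0$.

\paragraph{Corollary~\ref{cor:gain}.}
By Theorems~\ref{th:even} and~\ref{th:odd}, the difference is $b_2-b_1+O_P(1)$ in regimes (I) and (II), and $\tau_n+O_P(1)$ in regime (III). It remains to use \eqref{eq:b}, with $a_1\asymp1$ in the non-degenerate case of regime (II).

\paragraph{Corollary~\ref{cor:explicit}.}
Under (S), $D(s\omega)=|c_4(\omega)|s^2/24+O(s^3)$ and $D(x)\ge c|x|^2$. Let $f_K$ be the $\chi^2_K$ density. Put $\ell=v^2t$. By \eqref{eq:dens}, \eqref{eq:H} and dominated convergence, as $v\to\infty$,
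\[
\sum_\ell H(0,x)^2p_\ell(v,\omega)\sim f_K(v)\int_0^\infty\frac{e^{-|c_4(\omega)|/(24t)}}{4t^2}\,dt=\frac{6f_K(v)}{|c_4(\omega)|}\;.
\]
Hence $q_{n,1}(u)\sim\alpha\P(\chi_K^2>u)$ for $u\sim2N$.

For $q_{n,2}$, the proof of Lemma~\ref{lem:regular} reduces the sum to twice its part with $\ell_1\le N^{1/\eps}$ and $\eps N\le\log\ell_2\le v_1/2-O(\eps N)$. On this part, $H(x_1,x_2)\sim H(0,x_1)$, $H(x_2,0)\sim v_2/(2\ell_2)$ and $p_{\ell_2}\sim f_K$, while $\sum1/\ell_2=v_1/2+O(\eps N)$. Letting $\eps\to0$ and using $vf_K(v)=Kf_{K+2}(v)$, we obtain
\[
q_{n,2}(u)\sim\frac\alpha2\iint_{v_1+v_2>u}v_1v_2f_K(v_1)f_K(v_2)\,dv_1\,dv_2=\frac{K^2\alpha}2\,\P(\chi^2_{2K+4}>u)\;.
\]

\end{document}
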